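# On the pathwise efficiency of adaptive Metropolis algorithms on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely the path of an adaptive MCMC process can follow a path of the optimally tuned Markov chain. We consider kernels of Metropolis type on a convex body of $\mathbb R^d$. Their jump densities are bounded above and below and are Lipschitz in the parameter, and their rejection probabilities are bounded below. If $|\theta_n-\theta^*|\log n\to0$ almost surely, the two processes can be coupled so that their distance tends to zero almost surely. For $d\ge2$, the condition cannot be relaxed to $|\theta_n-\theta^*|=O(1/\log n)$.

For the adaptive Metropolis algorithm with a target density bounded above and below, the distance can be made $O(n^{-1/(2d)})$ up to a logarithmic factor. The exponent $1/(2d)$ is optimal under an explicit nondegeneracy condition. This condition holds for each such target and almost every choice of scale and regularizing matrix. It also holds for uniform targets on boxes with diagonal regularization, and in that case, if $d\ge2$, no co-adapted coupling attains the optimal exponent.

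**Key words:** Adaptive MCMC, Asymptotic coupling, Metropolis algorithm, Non-Markovian coupling, Lower bounds.

**MSC Numbers:** 60J22, 65C40, 60F15

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm samples from a distribution $\pi$ using a family $\{P_\theta\}$ of $\pi$-invariant kernels. It draws $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$, where $\theta_n$ is computed from the past and is meant to approach a preferred value $\theta^*$. The standard example is the adaptive Metropolis algorithm of Haario et al. (2001). The natural benchmark is the stationary chain $\{Y_n\}$ with kernel $P_{\theta^*}$, which we call the optimal chain.

Ergodicity and limit theorems for averages are well understood (Andrieu and Moulines (2006), Roberts and Rosenthal (2007), Laitinen and Vihola (2024)). There are also quantitative results for marginal distributions (Atchadé and Wang (2012), Brown and Rosenthal (2024)) and for Monte Carlo errors (Hofstadler and Rudolf (2026)).

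Andrieu and Atchadé (2005) compared entire trajectories. Suppose that $\theta_n\to\theta^*$ in mean square at rate $\alpha_n$. Under drift, minorization and Lipschitz conditions, they show that the shifted adaptive process converges weakly to the optimal chain, a property they call *weak efficiency*. If $\sum\alpha_n<\infty$, they obtain *strong efficiency*: there is a coupling with $X_n=Y_n$ for all large $n$. They show by example that summability cannot simply be dropped. They also point out that it is not realistic for stochastic approximation, where $\alpha_n$ is at best of order $n^{-1/2}$.

This note asks how much of their coupling theorem survives at realistic rates. We call $\{X_n\}$ *pathwise efficient* if it can be coupled with $\{Y_n\}$ so that $|X_n-Y_n|\to0$ almost surely. Coupling each step maximally does not settle the question. It allows disagreements with probability of order $|\theta_n-\theta^*|$, and a disagreement typically separates the two processes by a distance of order one.

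For Metropolis-type kernels on a convex body of $\mathbb R^d$ that satisfy (A1-2) below, we show that summability can be replaced by $|\theta_n-\theta^*|=o(1/\log n)$ almost surely (Theorem 2.1 and Corollary 2.1). This threshold is sharp for $d\ge2$ (Theorem 2.2). For the adaptive Metropolis algorithm with a target density bounded above and below, we obtain the rate $n^{-1/(2d)}$ up to logarithms, and we show that the exponent is optimal whenever an explicit constant is nonzero (Theorem 3.1). The dimension enters through the rejections. A rejection by one process can only be imitated by a rejection or a short move of the other, and moves shorter than $t$ have probability of order $t^d$.

Couplings under which two paths approach each other without meeting are known as asymptotic couplings; see Hairer et al. (2011). They are usually built for two copies of one process, from a contraction property. Wasserstein perturbation bounds for two different kernels (Rudolf and Schweizer (2018)) control the expected distance at a fixed time. Here we must exclude all large discrepancies, however rare, and we assume no continuity in the state variable. Our construction chooses $Y_n$ after looking at $X_{n+1}$. Theorem 3.2 shows, on an example, that some anticipation is needed for the optimal rate. For exact couplings, the advantage of anticipation is classical (Griffeath (1975), Burdzy and Kendall (2000)).

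Section 2 states the general results and gives the counterexamples. Section 3 treats the adaptive Metropolis algorithm. The longer proofs are in Section 4.

## 2 Statement and discussion of the results

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\lambda$ be the uniform probability measure on $\mathcal X$. For a signed measure $m$, we write $\|m\|$ for the total mass of $|m|$. Let $\Theta$ be a Borel subset of a Euclidean space. We consider $\pi$-invariant kernels
$$P_\theta(x,dy)=p_\theta(x,y)\lambda(dy)+r_\theta(x)\delta_x(dy),\qquad\theta\in\Theta,$$
where $p_\theta(x,y)$ is jointly measurable.

The adaptive process has an arbitrary initial distribution. The parameter $\theta_n$ is a measurable function of $(X_0,\dots,X_n)$, and given these variables $X_{n+1}$ has law $P_{\theta_n}(X_n,\cdot)$. Fix $\theta^*\in\Theta$ and write $P,p,r$ for $P_{\theta^*},p_{\theta^*},r_{\theta^*}$. Let $\{Y_n\}$ be the stationary chain with kernel $P$. A *coupling* is any joint realization of the two processes. The letter $C$ denotes a finite constant that may change from line to line.

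Our assumptions are as follows.

**(A1)** There is $c\in(0,1)$ such that $c\le p_\theta(x,y)\le1/c$ and $r_\theta(x)\ge c$ for all $\theta,x,y$.

**(A2)** For all $\theta,\theta',x,y$, we have $|p_\theta(x,y)-p_{\theta'}(x,y)|\le|\theta-\theta'|/c$.

It follows that $r_\theta\le1-c$ and $|r_\theta-r_{\theta'}|\le|\theta-\theta'|/c$. It also follows that $\|mP_\theta\|\le(1-c)\|m\|$ whenever $m(\mathcal X)=0$.

**(A3)** Almost surely $|\theta_n-\theta^*|=O(\alpha_n)$, where $\{\alpha_n\}$ is deterministic, positive and nonincreasing, $\{n\alpha_n\}$ is nondecreasing, and $\alpha_n\log n\to0$.

The constants in almost sure $O(\cdot)$ statements may be random.

**Theorem 2.1.** *Assume (A1-3). There is a coupling such that, almost surely,*
$$|X_n-Y_n|=O\big((\alpha_n\log n)^{1/d}\big).$$

*Proof.* See Section 4.1. □

### 2.1 Pathwise efficiency

**Corollary 2.1.** *Assume (A1-2). If $|\theta_n-\theta^*|\log n\to0$ almost surely, then $\{X_n\}$ is pathwise efficient.*

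*Proof.* Choose $3\le n_1<n_2<\cdots$ such that
$$\mathbb P\Big(\sup_{n\ge n_j}|\theta_n-\theta^*|\log n>2^{-j}\Big)\le2^{-j}.$$
Put $\alpha_n'=1$ for $n<n_1$, and $\alpha'_n=2^{-j}/\log n$ for $n_j\le n<n_{j+1}$. By the Borel–Cantelli lemma, (A3) holds with $\alpha_n=n^{-1}\max_{k\le n}k\alpha_k'$. □

*Remark 2.1.* Pathwise efficiency transfers statements about rare stretches of the trajectory, which weak convergence does not control. Under the coupling, almost surely and for every continuous $f$,
$$\sup_{k\ge0}\Big|\frac1h\sum_{j=k+1}^{k+h}\big(f(X_j)-f(Y_j)\big)\Big|\longrightarrow0\qquad\text{as }h\to\infty .$$
In particular, any almost sure limit for the largest moving average of $\{f(Y_n)\}$ over windows of logarithmic length also holds for $\{f(X_n)\}$.

### 2.2 Lower bounds

Let $A_n^X=\sum_{k=1}^n\mathbf 1(X_k\ne X_{k-1})$ be the number of accepted moves, and define $A_n^Y$ in the same way. Processes that stay close must have close acceptance counts.

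**Lemma 2.1.** *Assume (A1) and let $0<\gamma\le1/2$. For every coupling, almost surely,*
$$\limsup_n\frac{|A_n^X-A_n^Y|}{n^{1-\gamma}}\le C\Big(\limsup_n n^{\gamma/d}|X_n-Y_n|\Big)^d,$$
*where $C$ depends only on $c$ and $\mathcal X$.*

*Proof.* Fix a rational $b>0$ and put $t_k=bk^{-\gamma/d}$. Call the $k$th step of a process *short* if its length lies in $(0,3t_k]$. Given the past of that process, this has probability at most $Ct_k^d$. By Lévy's conditional Borel–Cantelli lemma, almost surely each process makes at most $Cb^dn^{1-\gamma}+O(1)$ short steps up to time $n$. This statement involves only the two marginal laws.

Suppose that $|X_k-Y_k|\le t_k$ for all large $k$. If exactly one process moves at a large time $k$, its step has length at most $t_{k-1}+t_k\le3t_k$, so it is short. Hence $|A_n^X-A_n^Y|\le Cb^dn^{1-\gamma}+O(1)$. Taking the infimum over such $b$ gives the result. □

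The next theorem shows that the threshold $1/\log n$ and the power $1/d$ cannot be improved. Deterministic adaptation is enough for this.

**Theorem 2.2.** *Let $\pi$ be uniform on $[0,1]^d$, and let $P_\theta$ be the Metropolis kernel with proposal $\mathcal N(x,\theta^2I_d)$. Let $\theta^*=1$ and $X_0\sim\pi$. Then (A1-2) hold when $\Theta$ is a compact subinterval of $(0,\infty)$. Moreover:*

*(i) Let $d\ge2$, $b>0$ and $\theta_n=1+b/\log(n+2)$. There is $\rho>0$ such that, for every coupling, $\limsup_n|X_n-Y_n|\ge\rho$ almost surely.*

*(ii) Let $d\ge1$, $0<\gamma<1/2$ and $\theta_n=1+(n+1)^{-\gamma}$. There is $\rho>0$ such that, for every coupling, $\limsup_n n^{\gamma/d}|X_n-Y_n|\ge\rho$ almost surely.*

*Proof.* Assumptions (A1-2) are immediate. With $\Phi$ the standard normal distribution function,
$$r_\theta(x)=1-\prod_{i=1}^d\big[\Phi((1-x_i)/\theta)-\Phi(-x_i/\theta)\big].$$
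Thus $\partial_\theta r_\theta(x)$ is bounded below by a positive constant on $\Theta\times\mathcal X$. Both processes are Markov chains with all marginals equal to $\pi$. By (A1), both are uniformly mixing at a geometric rate.

In case (ii), $\mathbb E(A_n^Y-A_n^X)\ge n^{1-\gamma}/C$, and both counts have variance $O(n)$. Chebyshev's inequality along $n=2^j$, the Borel–Cantelli lemma and Lemma 2.1 give the claim.

For (i) we count long visits to a corner. Put $\bar r=r(0)$, $B_\rho=\{x\in\mathcal X:|x|\le\rho\}$ and
$$u_\rho(j)=\int_{B_\rho}(r/\bar r)^j\,d\lambda .$$
All the partial derivatives of $r$ at $0$ are negative. Hence $e^{-c_2|x|}\le r(x)/\bar r\le e^{-c_1|x|}$ for $x\in\mathcal X$ near $0$, with $c_1,c_2>0$. For small $\rho$, and with $C$ independent of $\rho$, this gives
$$u_{2\rho}(j)\le Cj^{-d},\qquad u_\rho(j)\ge j^{-d}/C\ \ \text{for }j\ge1/\rho,\qquad \lim_{j\to\infty}\frac{u_{2\rho}(j)}{u_\rho(j)}=1.$$
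Since $d\ge2$, dominated convergence shows that $U_\rho:=\sum_{j\ge1}u_{2\rho}(j)\to0$ as $\rho\to0$.

Let $q_h=\int_{B_\rho}r^{h-1}d\lambda$. Decompose the event $\{Y_1,\dots,Y_h\in B_{2\rho}\}$ according to the lengths $j_1,\dots,j_m$ of its constant runs. The case $m=1$ has probability $(1+o(1))q_h$ as $h\to\infty$. For $m\ge2$, a given list of lengths has probability at most $c^{-2m}\bar r^h\prod_iu_{2\rho}(j_i)$. One of the lengths is at least $h/m$, so these cases contribute at most
$$C\bar r^hh^{-d}\sum_{m\ge2}c^{-2m}m^{d+1}U_\rho^{m-1}.$$
For small $\rho$, we conclude that
$$\mathbb P(Y_1,\dots,Y_h\in B_{2\rho})\le(1+CU_\rho+o(1))\,q_h.\tag{1}$$

Take $h=\lfloor\log n/(5\log(1/\bar r))\rfloor$. There are $c_3,c_4>0$, independent of $\rho$, such that for large $n$ and $n<k\le2n$,
$$\mathbb P(X_k=\dots=X_{k+h-1}\in B_\rho)\ge(1+c_3/\log n)^{h-1}q_h\ge(1+c_4)q_h.\tag{2}$$
Fix $\rho$ so that $CU_\rho<c_4/2$ in (1). Let $Z_n^X$ count the $k\in(n,2n]$ for which the event in (2) occurs. Let $Z_n^Y$ count those for which $Y_k,\dots,Y_{k+h-1}\in B_{2\rho}$.

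By (1) and (2), $\mathbb EZ_n^X-\mathbb EZ_n^Y\ge n^{3/4}$ for large $n$, while both variances are $O(nh)$. Hence, almost surely, $Z_n^X>Z_n^Y$ for all large $n$ of the form $2^j$. But if $|X_k-Y_k|\le\rho$ for all $k>n$, then $Z_n^X\le Z_n^Y$. This proves (i). □

## 3 Application to the adaptive Metropolis algorithm

### 3.1 The optimal exponent

Assume that $\pi$ has a density on $\mathcal X$ that is bounded and bounded away from zero. Let $\mu_\pi$ and $\Sigma_\pi$ be its mean and covariance. Put $\varphi(x)=(x,xx^T)$, and let $\Theta$ be the convex hull of $\varphi(\mathcal X)$. Fix a scale $\ell>0$ and a positive definite matrix $R$. For $\theta=(\mu,\Lambda)\in\Theta$, let $P_\theta$ be the Metropolis kernel with proposal $\mathcal N(x,S(\theta))$, where
$$S(\theta)=\ell(\Lambda-\mu\mu^T)+R .$$

**Algorithm 3.1.** Start from $(X_0,\theta_0)\in\mathcal X\times\Theta$. For $n\ge0$:

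1. Draw $X_{n+1}\sim P_{\theta_n}(X_n,\cdot)$.
2. Set $\theta_{n+1}=\theta_n+(\varphi(X_{n+1})-\theta_n)/(n+1)$.

The version in Andrieu and Atchadé (2005) has $\ell=1$ and $R=\varepsilon I_d$. The limiting parameter is $\theta^*=\pi(\varphi)$, and we write $S^*=\ell\Sigma_\pi+R$.

The matrices $S(\theta)$ range over a compact set of positive definite matrices. A proposal therefore leaves $\mathcal X$ with probability bounded below, and (A1-2) hold.

Let $\bar a(S)$ be the stationary acceptance rate for the proposal covariance $S$. Let the symmetric matrix $V$ be its gradient at $S^*$. Define
$$a=1-r,\qquad\psi(x)=\ell\big[(x-\mu_\pi)^TV(x-\mu_\pi)-\operatorname{tr}(V\Sigma_\pi)\big],\qquad\hat\psi=\sum_{k\ge0}P^k\psi,$$
and
$$\sigma_\psi^2=\pi\big(\psi(2\hat\psi-\psi)\big),\qquad\Delta=\sigma_\psi^2+2\pi(a\hat\psi).$$
The constant $\Delta$ measures the effect of adaptation on the fluctuations of the acceptance count; see (14) below.

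**Theorem 3.1.** *Algorithm 3.1 has the following properties.*

*(i) There is a coupling such that, almost surely,*
$$|X_n-Y_n|=O\Big(\big(n^{-1}\log^3n\big)^{1/(2d)}\Big).$$

*(ii) If $\Delta\ne0$, there is $\rho>0$ such that, for every coupling, almost surely,*
$$\limsup_n\,n^{1/(2d)}|X_n-Y_n|\ge\rho .$$

*Proof.* See Section 4.2. □

The hypothesis of part (ii) is generic, and it can be checked in every dimension.

**Proposition 3.1.** *(i) For every target as above, $\Delta\ne0$ for Lebesgue-almost every $(\ell,R)$.*

*(ii) If $\pi$ is uniform on a box $\prod_i[-l_i,l_i]$ and $R$ is diagonal, then $\Delta\ge\sigma_\psi^2>0$ for every $\ell>0$.*

*Proof.* The kernel $P$ is reversible, and its spectrum on centred functions lies in $[-1+c,1-c]$. Hence $\sigma_\psi^2\ge(c/2)\pi(\psi^2)$, which is positive if $V\neq0$.

(i) The function $\bar a$ is real analytic on the cone of positive definite matrices. It is positive, and $\bar a(tI_d)\to0$ as $t\to\infty$, so it is not constant. Its gradient is therefore nonzero almost everywhere.

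Fix $S^*$ with $V\ne0$. This fixes $P$, and $\Delta$ is then a quadratic polynomial in $\ell$ with positive leading coefficient. The map $(\ell,R)\mapsto(\ell,S^*)$ preserves Lebesgue measure, so Fubini's theorem gives the claim.

(ii) Here $S^*=\operatorname{diag}(s_1,\dots,s_d)$, and $V$ is diagonal by reflection symmetry. For $\xi\sim\mathcal N(0,1)$,
$$\bar a(S^*)=\prod_i\mathbb E\big(1-\sqrt{s_i}\,|\xi|/(2l_i)\big)_+ .$$
Thus $V_{ii}<0$, and $\psi$ is a sum of decreasing functions of the $|x_i|$. Also $a(x)=\prod_ia_i(x_i)$, where $a_i(t)=\mathbb P(|t+\sqrt{s_i}\xi|\le l_i)$ decreases with $|t|$.

The jump kernel $J(x,dy)=p(x,y)\lambda(dy)/a(x)$ is uniformly ergodic and reversible with respect to $\pi_a=a\pi/\pi(a)$. We have $(I-J)\hat\psi=\psi/a$, so $\hat\psi-\pi_a(\hat\psi)=\sum_{k\ge0}J^k(\psi/a)$. Integrating against $\pi$ and using reversibility gives
$$-\pi_a(\hat\psi)=\sum_{k\ge0}\pi\big(\psi\,J^k(1/a)\big).\tag{3}$$

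The kernel $J$ is a product of one-dimensional kernels. Under the $i$th of these, $|y_i|$ has density proportional to $e^{-y^2/(2s_i)}\cosh(x_iy/s_i)$ on $[0,l_i]$. This family has a monotone likelihood ratio in $|x_i|$. Therefore $J^k(1/a)$ is a product of positive nondecreasing functions of the $|x_i|$. By Chebyshev's association inequality, every term on the right of (3) is nonpositive. Hence $\pi(a\hat\psi)\ge0$. □

### 3.2 Co-adapted couplings

A coupling is *co-adapted* if both processes are adapted to a filtration $\{\mathcal H_n\}$ such that, given $\mathcal H_n$, the laws of $X_{n+1}$ and $Y_{n+1}$ are $P_{\theta_n}(X_n,\cdot)$ and $P(Y_n,\cdot)$. Common random numbers, reflection couplings and stepwise maximal couplings are all of this kind.

**Theorem 3.2.** *Let $d\ge2$, and consider Algorithm 3.1 in the setting of Proposition 3.1(ii). For every co-adapted coupling and every $\gamma>1/(4d-2)$,*
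$$\limsup_n\,n^\gamma|X_n-Y_n|=\infty\qquad\text{almost surely.}$$

*Proof.* See Section 4.3. □

Since $1/(4d-2)<1/(2d)$, a co-adapted coupling achieves the rate of Theorem 3.1(i) with probability zero in this example.

*Remark 3.1.* Andrieu and Atchadé (2005, Section 2.3) suggest that algorithms driven by stochastic approximation are not strongly efficient. For Algorithm 3.1 with $\Delta\ne0$, Theorem 3.1 confirms this and determines the polynomial order of the unavoidable discrepancy. We do not determine the exact logarithmic factor, the best exponent when $\Delta=0$, or the best exponent for co-adapted couplings.

## 4 Proofs

### 4.1 Proof of Theorem 2.1

We begin with two lemmas. The first is an elementary relative of the $L^\infty$ transport estimates of Bouchitté et al. (2007) and García Trillos and Slepčev (2015). Let $D$ be the diameter of $\mathcal X$.

**Lemma 4.1.** *Let $\mu,\nu$ be finite measures on $\mathcal X$ with the same mass, and let $\beta,t>0$. Suppose that $\nu\ge\beta\lambda$ and $\|\mu-\nu\|\le\beta(t/(2D))^d$. Then there is a measure with marginals $\mu,\nu$ that is concentrated on $\{|x-y|\le t\}$.*

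*Proof.* By Strassen (1965, Theorem 11), it suffices to show that $\mu(F)\le\nu(F^t)$ for every closed set $F$, where $F^t$ is the closed $t$-neighbourhood of $F$ in $\mathcal X$. This is clear if $F$ is empty or $F^t=\mathcal X$.

Otherwise $t<D$, and some point of $\mathcal X$ is at distance exactly $t/2$ from $F$. The open ball of $\mathcal X$ with that centre and radius $t/2$ lies in $F^t\setminus F$. By convexity, its $\lambda$-measure is at least $(t/(2D))^d$. Thus $\nu(F^t)\ge\nu(F)+\|\mu-\nu\|\ge\mu(F)$. □

The second lemma removes a small probability of failure. Exhaustion arguments of this kind are familiar in coupling theory; see for example Thorisson (1996).

**Lemma 4.2.** *Let $\mu,\nu$ be probability measures on a Polish space, and let $\mathcal E$ be a Borel equivalence relation on that space. Suppose that, for every $\epsilon>0$, some coupling of $\mu,\nu$ gives $\mathcal E$ mass at least $1-\epsilon$. Then some coupling gives $\mathcal E$ mass one.*

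*Proof.* A *partial coupling* is a measure $\Gamma$ on $\mathcal E$ whose marginals satisfy $\Gamma_1\le\mu$ and $\Gamma_2\le\nu$. It suffices to show that any partial coupling $\Gamma$ can be increased to one of mass at least $1-\epsilon$. We can then take an increasing limit.

Let $\Gamma'$ be a partial coupling of mass at least $1-\epsilon$. Write $\Gamma'=\mu(dx)F(x,dy)$ and $\Gamma=\nu(dy)G(y,dx)$, where the sub-Markov kernels $F,G$ move points within their equivalence classes. Put
$$\mu_0=\mu-\Gamma_1,\qquad \zeta=\sum_{k\ge0}\mu_0(FG)^k.$$
Since $\mu_0+\mu FG\le\mu_0+\nu G=\mu$, induction on the partial sums gives $\zeta\le\mu$. Define
$$\Gamma''(dx,dy)=\mu_0(dx)\sum_{k\ge0}[(FG)^kF](x,dy)\,\big(1-G1(y)\big).$$
By transitivity, $\Gamma''$ is concentrated on $\mathcal E$. Its first marginal is at most $\mu_0$, because $\sum_k(FG)^k(1-FG1)\le1$. Its second marginal is at most $(1-G1)\nu=\nu-\Gamma_2$. Its mass is
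$$\zeta(F1-FG1)=\mu_0(1)-\zeta(1-F1)\ge\mu_0(1)-\epsilon.$$
So $\Gamma+\Gamma''$ is the required partial coupling. □

The main construction replaces the coordinates of $X$ one at a time, from left to right, in the spirit of canonical path arguments (Jerrum and Sinclair (1989)).

**Proposition 4.1.** *Assume (A1-2). Let $\{\alpha_n\}$ be as in (A3), and suppose that $|\theta_n-\theta^*|\le\alpha_n$ for all $n\ge1$ on every path. For all large $N$, there is a Markov chain $\{Y_n,n\ge N\}$ with kernel $P$ and $Y_N=X_N$ such that*
$$\mathbb P\big(|X_n-Y_n|\le C(\alpha_n\log n)^{1/d}\text{ for all }n\ge N\big)\ge1-\sum_{n\ge N}n^{-3}.$$
*Each $Y_n$ is a function of $X_0,\dots,X_{n+1}$ and of auxiliary variables independent of $X$.*

*Proof.* Let $\mathcal G_n=\sigma(Y_N,\dots,Y_n)$. Let $h_n$ be the largest $h\le n-N$ such that $Y_{n-h}=\dots=Y_n$, and put
$$\tau=\inf\{n\ge N:h_n>(3/c)\log n\}.$$
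From time $\tau$ on, we continue $Y$ with kernel $P$ and fresh randomness. Before $\tau$, we maintain the representation
$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal G_n)=P(Y_n,\cdot)+m_n,\qquad m_n=s_n\delta_{Y_n}+f_n\lambda,\tag{4}$$
where $m_n(\mathcal X)=0$ and
$$|s_n|+\|f_n\|_\infty\le C_0\alpha_n\log n.\tag{5}$$
The constant $C_0$ is found in Step 3 and does not depend on $N$. At time $N$, (4) holds with $|s_N|+\|f_N\|_\infty\le C\alpha_N$.

*Step 1: two laws with a common marginal.* Condition on $\mathcal G_n$, with $n<\tau$, and write $y_0=Y_n$ and $r_0=r(y_0)$. The variables generating $\mathcal G_n$ involve $X$ only up to time $n+1$. Hence $(X_{n+1},X_{n+2})$ has conditional law
$$\mu(dx,dz)=\big(P(y_0,dx)+m_n(dx)\big)K(x,dz),$$
where $K(x,\cdot)$ is the average of $P_{\theta}(x,\cdot)$ over the law of $\theta_{n+1}$ given $\mathcal G_n$ and $X_{n+1}=x$. Thus
$$K(x,dz)=k(x,z)\lambda(dz)+r_K(x)\delta_x(dz)$$
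satisfies the bounds in (A1), and $|k-p|$ and $|r_K-r|$ are at most $\alpha_n/c$.

The second marginal of $\mu$ is $P^2(y_0,\cdot)+e$, where
$$e=m_nK+P(K-P)(y_0,\cdot)=e_0\delta_{y_0}+g\lambda$$
has total mass zero. Explicitly,
$$e_0=(r_0+s_n)r_K(y_0)-r_0^2\tag{6}$$
and
$$g(z)=f_n(z)r_K(z)+\int m_n(dx)k(x,z)+\int P(y_0,dx)(k-p)(x,z)+p(y_0,z)(r_K-r)(z).\tag{7}$$

For $y\in\mathcal X$, define
$$m^y=(g+e_0)\lambda+\mathbf 1(y=y_0)\frac{e_0}{r_0}(\delta_{y_0}-\lambda),\tag{8}$$
and let $f^y$ be the density of its absolutely continuous part. Each $m^y$ has mass zero, and $\int P(y_0,dy)\,m^y=e$.

By (5)–(7), for large $N$ the measure $P(y,\cdot)+m^y$ is a probability measure whose absolutely continuous part has density at least $c/2$. Therefore
$$\nu(dy,dz)=P(y_0,dy)\big(P(y,dz)+m^y(dz)\big)$$
is a probability measure. Its first marginal is $P(y_0,\cdot)$, and its second marginal equals that of $\mu$.

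*Step 2: transport with the next state held fixed.* Disintegrate $\mu$ and $\nu$ in $z$ with respect to $\lambda+\delta_{y_0}$. At $z=y_0$, both fibres equal $(r_0^2+e_0)\delta_{y_0}$. At $z\ne y_0$, they are
$$\mu_z(dx)=k(x,z)\big(P(y_0,dx)+m_n(dx)\big)+\big(p(y_0,z)+f_n(z)\big)r_K(z)\,\delta_z(dx),$$
$$\nu_z(dy)=\big(p(y,z)+f^y(z)\big)P(y_0,dy)+p(y_0,z)r(z)\,\delta_z(dy).$$
By (7) and (8), these have the same mass. Moreover $\nu_z\ge(c^2/2)\lambda$ and
$$\|\mu_z-\nu_z\|\le C\big(|s_n|+\|f_n\|_\infty+\alpha_n\big).$$

Lemma 4.1 couples $\mu_z$ and $\nu_z$ within the deterministic distance $t_n=C(\alpha_n\log n)^{1/d}$. These couplings are the optimal plans for the continuous cost $(|x-y|-t_n)_+$. They can therefore be chosen measurably in all the conditioning variables (Villani (2009), Corollary 5.22).

Use the coupling at $z=X_{n+2}$, and draw $Y_{n+1}$ from its conditional law of $y$ given $x=X_{n+1}$. Then $|X_{n+1}-Y_{n+1}|\le t_n$, and $(Y_{n+1},X_{n+2})$ has law $\nu$ given $\mathcal G_n$. It follows that $Y_{n+1}$ has law $P(Y_n,\cdot)$ given $\mathcal G_n$, and that (4) holds at time $n+1$ with $m_{n+1}=m^{Y_{n+1}}$.

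*Step 3: the error stays small.* If $Y_{n+1}\ne Y_n$, then $s_{n+1}=0$. Otherwise, (6) and (8) give
$$1+\frac{s_{n+1}}{r_0}=\Big(1+\frac{s_n}{r_0}\Big)\frac{r_K(y_0)}{r_0}.$$
So $1+s_n/r(Y_n)$ is a product of at most $h_n+1$ factors, each within $C\alpha_{n-h_n}$ of one. For $n<\tau$ and large $N$, we have $h_n\le n/2$ and hence $\alpha_{n-h_n}\le2\alpha_n$. Since $\alpha_n\log n\to0$, we obtain
$$|s_n|\le C\alpha_n\log n .$$

Next, $|e_0|\le|s_n|+C\alpha_n$ and $\|(g+e_0)\lambda\|\le\|e\|\le(1-c)\|m_n\|+C\alpha_n$. Using these bounds, (7), (8) and $r_K\le1-c$, we get
$$\|m_{n+1}\|\le(1-c)\|m_n\|+C\alpha_n\log n,$$
$$\|f_{n+1}\|_\infty\le(1-c)\|f_n\|_\infty+C\|m_n\|+C\alpha_n .$$
The constants in this step depend on neither $N$ nor $C_0$. For $1\le j\le n$, we have $\alpha_j\le(n/j)\alpha_n\le(1+n-j)\alpha_n$. Iterating the two inequalities therefore gives (5) with a fixed $C_0$. This closes the induction for large $N$.

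Finally, $Y$ is a Markov chain with kernel $P$, so $\mathbb P(h_n>(3/c)\log n)\le(1-c)^{(3/c)\log n}\le n^{-3}$. Hence $\mathbb P(\tau<\infty)\le\sum_{n\ge N}n^{-3}$. □

*Proof of Theorem 2.1.* Fix $\epsilon>0$. Choose $M$ such that, with probability at least $1-\epsilon$, $|\theta_n-\theta^*|\le M\alpha_n$ for all $n\ge1$. Modify the adaptation rule so that it returns $\theta^*$ whenever this inequality fails. The modified process can be coupled to agree with $X$ at all times with probability at least $1-\epsilon$.

Apply Proposition 4.1 to the modified process, with the sequence $M\alpha_n$ and with $N$ large. Since $P(x,\cdot)\ge c\lambda$, the resulting chain can be coupled to agree eventually with a stationary one. Gluing these couplings gives a coupling of $X$ and the stationary chain $Y$ under which
$$|X_n-Y_n|=O\big((\alpha_n\log n)^{1/d}\big)$$
holds with probability at least $1-2\epsilon$. This property defines a Borel equivalence relation on $\mathcal X^{\mathbb N}$, so Lemma 4.2 completes the proof. □

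### 4.2 Proof of Theorem 3.1

We use the Poisson equation decomposition of Andrieu and Moulines (2006). Let $f_\theta(x)$ be bounded and Lipschitz in $\theta$, uniformly in $x$, and put
$$\hat f_\theta=\sum_{k\ge0}P_\theta^k\big(f_\theta-\pi(f_\theta)\big).$$
By (A1-2) and telescoping, $\|P_\theta^k(x,\cdot)-P_{\theta'}^k(x,\cdot)\|\le Ck(1-c)^{k-1}|\theta-\theta'|$. So $\hat f_\theta$ is also bounded and Lipschitz. Since $|\theta_k-\theta_{k-1}|\le C/k$,
$$\sum_{k=0}^{n-1}\big(f_{\theta_k}(X_k)-\pi(f_{\theta_k})\big)=\sum_{k=1}^n\xi_k(f)+O(\log n),\tag{9}$$
where
$$\xi_k(f)=\hat f_{\theta_{k-1}}(X_k)-P_{\theta_{k-1}}\hat f_{\theta_{k-1}}(X_{k-1})$$
are bounded martingale differences.

Take $f=\varphi$. Azuma's inequality and the Borel–Cantelli lemma give
$$|\theta_n-\theta^*|=O\big(\sqrt{\log n/n}\big)\qquad\text{almost surely.}\tag{10}$$
Part (i) follows from Theorem 2.1 with $\alpha_n=\sqrt{\log(n+2)/n}$.

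For part (ii), we show that the fluctuations of $\theta_n$ change those of the acceptance count. A similar mechanism changes asymptotic variances in Atchadé (2010).

Let $v$ be the gradient of $\theta\mapsto\bar a(S(\theta))$ at $\theta^*$, and write $a^*=\bar a(S^*)$. The chain rule gives $\psi=\langle v,\varphi-\theta^*\rangle$. Put $a_\theta=1-r_\theta$ and
$$\beta_k=\xi_k(\psi),\qquad b_n=\sum_{k=1}^n\beta_k,\qquad w_k=\mathbf 1(X_k\ne X_{k-1})-a_{\theta_{k-1}}(X_{k-1})+\xi_k(a_\cdot).$$
By (9), (10) and Taylor's formula, almost surely,
$$\bar a(S(\theta_n))-a^*=\frac{b_n}{n}+O\Big(\frac{\log n}{n}\Big).\tag{11}$$
Applying (9) to $a_\theta$ then gives
$$A_n^X-na^*=T_n+O(\log^2n),\qquad T_n:=\sum_{k=1}^nw_k+\sum_{k=1}^{n-1}\frac{b_k}k .\tag{12}$$

The conditional expectations of $w_k^2$, $\beta_k^2$ and $w_k\beta_k$ given the past are bounded functions of $(\theta_{k-1},X_{k-1})$, Lipschitz in the first argument. By (9), (10) and the martingale strong law, the Cesàro means of these three products converge almost surely. Their limits are the corresponding expectations under the stationary optimal chain.

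Call the first limit $\sigma^2$. The second is $\sigma_\psi^2$. With $\hat a=\sum_kP^k(a-a^*)$, reversibility shows that the third is
$$\pi\big(a(\hat\psi-P\hat\psi)\big)+\pi\big(\hat a\,(I-P^2)\hat\psi\big)=\pi(a\psi)+\pi\big(a(2\hat\psi-\psi)\big)=2\pi(a\hat\psi).$$

We now take logarithmic averages, as in the quadratic strong law for stochastic approximation (Pelletier (1998)). For real sequences $Z,Z'$, put
$$[Z,Z']_n=\frac1{\log n}\sum_{k=1}^{n-1}\frac{Z_kZ'_k}{k(k+1)} .$$
With $\delta Z_k=Z_{k+1}-Z_k$, we have the identity
$$\frac{Z_{k+1}Z'_{k+1}}{k+1}-\frac{Z_kZ_k'}k=-\frac{Z_kZ'_k}{k(k+1)}+\frac{Z_k\,\delta Z_k'+Z_k'\,\delta Z_k+\delta Z_k\,\delta Z_k'}{k+1}.\tag{13}$$

Sum (13) over $k<n$ for $Z,Z'\in\{b,T\}$, using $\delta b_k=\beta_{k+1}$ and $\delta T_k=w_{k+1}+b_k/k$. Since $\mathbb E(b_k^2+T_k^2)\le Ck$, the boundary terms are bounded in $L^1$, and the martingale terms have variance $O(\log n)$. The parts of $\delta Z_k\delta Z'_k/(k+1)$ that contain $b_k/k$ are summable in $L^1$. After division by $\log n$, we obtain in probability
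$$[b,b]_n\to\sigma_\psi^2,\qquad[T,b]_n-[b,b]_n\to2\pi(a\hat\psi),\qquad[T,T]_n-2[T,b]_n\to\sigma^2 .$$

Write $\tilde A_n^X=A_n^X-na^*$, and define $\tilde A_n^Y$ similarly. For $Y$, the decomposition (12) holds without the terms $b_k/k$. Hence, in probability,
$$[\tilde A^X,\tilde A^X]_n\to\sigma^2+2\Delta,\qquad[\tilde A^Y,\tilde A^Y]_n\to\sigma^2.\tag{14}$$
Both limits hold almost surely along a common deterministic subsequence. For any coupling, Minkowski's inequality then gives
$$\limsup_n\frac{|A_n^X-A_n^Y|}{\sqrt n}\ge\Big|\sqrt{\sigma^2+2\Delta}-\sigma\Big|>0\qquad\text{almost surely.}$$
Lemma 2.1 with $\gamma=1/2$ proves (ii). □

### 4.3 Proof of Theorem 3.2

It suffices to prove that $|X_n-Y_n|>n^{-\gamma}$ infinitely often, almost surely, whenever $1/(4d-2)<\gamma<1/(2d)$. Fix such a $\gamma$, and choose $\eta\in(0,1/2)$ with $(2d-1)\gamma>1/2+\eta$.

Say that a *mismatch* occurs at time $k$ if exactly one of the two processes moves at that time. We show that a mismatch tends to leave the processes at points with different rejection probabilities, which forces a second mismatch.

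For large $m$, put
$$t=m^{-\gamma},\qquad L_m=\lceil(2/c)\log m\rceil,\qquad n=m+L_m,\qquad u=Mt^d,$$
where the constant $M$ is chosen in Step 3.

*Step 1: a volume estimate.* Let
$$H(x)=\lambda\{y:|y-x|\le t,\ |r(y)-r(x)|\le u\}.$$
Recall that $r(x)=1-\prod_ia_i(x_i)$. Direct differentiation shows that $\partial_ir(y)$ has the sign of $y_i$ and that $|\partial_ir(y)|\ge|y_i|/C$ on the box.

If $\max_i|x_i|\ge2t$, integrating first in a coordinate that attains the maximum gives $H(x)\le Ct^{d-1}u/|x|$. The remaining $x$ form a set of measure $O(t^d)$, on which $H\le Ct^d$. Since $d\ge2$, the function $1/|x|$ is integrable. Thus
$$\lambda(H)\le C_Mt^{2d-1}.\tag{15}$$

*Step 2: the first mismatch.* Compare $X$ after time $m$ with the chain of kernel $P_{\theta_m}$, and use (A1-2). Given $\mathcal H_m$, the probabilities that $X$ and $Y$ move at time $n+1$ are $\bar a(S(\theta_m))+O(L_m^2/m)$ and $a^*+O(m^{-2})$. A mismatch at time $n+1$ therefore has conditional probability at least
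$$|\bar a(S(\theta_m))-a^*|-CL_m^2/m.$$

Let
$$G=\{|X_{n+1}-Y_{n+1}|>t\}\cup\{|r(X_{n+1})-r(Y_{n+1})|>u\}.$$
If a mismatch occurs outside $G$, one process has stayed at its position $x$, and the other has jumped into the set defining $H(x)$. Given $\mathcal H_n$, this has probability at most $(H(X_n)+H(Y_n))/c$.

Decomposing according to the time of the last move shows that, given $\mathcal H_m$, the laws of $X_n$ and $Y_n$ are each bounded by $c^{-2}\lambda$ plus an atom of mass at most $m^{-2}$. By (15),
$$\mathbb P(G\mid\mathcal H_m)\ge|\bar a(S(\theta_m))-a^*|-C_Mt^{2d-1}-CL_m^2/m.\tag{16}$$

*Step 3: the second mismatch.* Suppose that $|\theta_m-\theta^*|\le t^d$. By (10) and $d\gamma<1/2$, this holds almost surely for all large $m$. It implies $|\theta_{n+1}-\theta^*|\le2t^d$.

On the event $|r(X_{n+1})-r(Y_{n+1})|>u$, a mismatch at time $n+2$ has probability at least $u-Ct^d$ given $\mathcal H_{n+1}$. A mismatch with $|X_{n+2}-Y_{n+2}|\le t$ has conditional probability at most $Ct^d$. These two constants do not depend on $M$. We can therefore fix $M$ so that, on this event,
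$$\mathbb P(|X_{n+2}-Y_{n+2}|>t\mid\mathcal H_{n+1})\ge t^d .$$

Let $F_m$ be the event that $|X_k-Y_k|>m^{-\gamma}$ for $k=n+1$ or $k=n+2$. By (11) and (16), almost surely for all large $m$,
$$\mathbb P(F_m\mid\mathcal H_m)\ge m^{-d\gamma}\big(|b_m|/m-m^{-1/2-\eta}\big).\tag{17}$$

*Step 4: summation.* Let $m_1=2$ and $m_{j+1}=m_j+L_{m_j}+2$, so that $F_{m_j}\in\mathcal H_{m_{j+1}}$. Since $[b,b]_n\to\sigma_\psi^2>0$ in probability, $\sum_kb_k^2/k^2=\infty$ almost surely. The increments of $b$ are bounded, so also
$$\sum_jL_{m_j}\,b_{m_j}^2/m_j^2=\infty .$$

The indices with $|b_{m_j}|/m_j\le2m_j^{-1/2-\eta}$ contribute a finite amount to this sum. For the other indices, (17) is eventually at least $m_j^{-d\gamma}|b_{m_j}|/(2m_j)$. This in turn eventually exceeds $L_{m_j}b_{m_j}^2/m_j^2$, because $|b_m|=O(\sqrt{m\log m})$ and $d\gamma<1/2$.

Hence $\sum_j\mathbb P(F_{m_j}\mid\mathcal H_{m_j})=\infty$ almost surely. By the conditional Borel–Cantelli lemma, infinitely many of the events $F_{m_j}$ occur. □
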